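# The Worst-Case Settling Time of Discrete-Time Hypercomplex-Valued Hopfield Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

De Castro and Valle showed that the energy of a hypercomplex-valued Hopfield network with Hermitian weights and a $\mathcal B$-projection activation function decreases under asynchronous updates. With $N$ neurons and a finite state set $\mathcal S$, the network therefore settles after fewer than $|\mathcal S|^N$ changes. We prove that this bound can hardly be improved. For a class of models that includes the complex and tessarine multistate networks and the Cayley-Dickson split-sign networks, we construct instances that need $|\mathcal S|^{N-O(\sqrt{N\log N})}$ updates in every update order. Even for the classical bipolar network, the best earlier bounds known to us are of order $3^{N/8}$ for every order and $2^{N/3}$ for synchronous updates. We then let the algebra grow. On Cayley-Dickson and Clifford algebras of dimension $2^k$, the worst-case settling time of split-sign networks is $2^{\Theta(N2^k)}$, uniformly in $N\ge2$ and $k$. In particular, two neurons joined by one synapse can need a number of updates that is doubly exponential in $k$.

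**Keywords:** Hopfield neural network, hypercomplex-valued neural network, settling time, Cayley-Dickson algebra, Clifford algebra.

## 1. Introduction

A Hopfield neural network computes by relaxation: neurons are updated until none of them changes, and the stationary state is the output (Hopfield, 1982). In a *hypercomplex-valued Hopfield neural network* (HHNN), states and weights belong to a system such as the complex numbers, quaternions, or octonions. One neuron then carries several real components.

De Castro and Valle (2020) gave a single energy argument for a broad class of these models. When the set $\mathcal S$ of neuron states is finite, it shows that a network with $N$ neurons changes state at most $|\mathcal S|^N-1$ times. They also compared HHNNs with the real-valued networks obtained by separating the components. In their two-neuron examples, and in an experiment with octonions, the hypercomplex networks generally settled in fewer updates.

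One might therefore hope for a much better bound. The energy is only quadratic. Moreover, in dimension $2^k$ a synapse has $2^k$ real parameters rather than $4^k$, and one update sets $2^k$ components at once. We show that these features give little protection in the worst case.

### 1.1. A Short Literature Review on Settling Times

For bipolar networks, Goles and Martínez (1989) obtained transients of length $2^{N/3}$ under synchronous updates and $2^{N/6}$ under sequential updates. Haken and Luby (1988) gave an exponential bound for steepest descent.

Networks that are slow in *every* update order follow from the work of Schäffer and Yannakakis (1991) on local search for Max-Cut. Monien and Tscheuschner (2010) and Michel and Scott (2024) gave sparse examples. The latter have $8n+4$ neurons and a unique trajectory of length $\Omega(3^n)$. Recent work studies which interaction structures permit exponential trajectories (Kaznatcheev and Volgering, 2026; Cohen et al., 2026). Symmetric networks can also simulate convergent asymmetric ones, at the price of multiplying the number of neurons (Orponen, 1996; Šíma et al., 2000).

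These constructions all lose at least a constant factor in the exponent. We know of no earlier result that determines the base of the exponential, or of a lower bound that is exponential in the dimension of the algebra for a fixed number of neurons.

### 1.2. Contributions and Organization of the Paper

Theorem 1 shows that the base is exactly $|\mathcal S|$. Almost all neurons of our network store the digits of a counter, and only $O(\sqrt{N\log N})$ are spent on control. Theorem 2 determines the order of the exponent when the algebra grows. Its main difficulty is that, with two neurons, each component of the only weight acts on every component of the state.

The proofs borrow several ideas. Quadratic penalties for counting constraints go back to Hopfield and Tank (1985). Switching the objective between two copies of the data is a device of Krentel (1990) and Schäffer and Yannakakis (1991). We also use reversible erasure (Bennett, 1973), partitioned cellular automata (Morita and Harao, 1989), and bent functions (Rothaus, 1976). The only substantial result quoted without proof is the snake-in-the-box theorem, stated in Appendix B.

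Section 2 describes the number systems and activation functions. Section 3 states the theorems, Section 4 applies them to particular models, and Section 5 lists what remains open. The two appendices contain the proofs.

## 2. Hypercomplex Numbers and Activation Functions

A hypercomplex number system $\mathbb H$ is a finite-dimensional real algebra, not necessarily associative, with a fixed basis of *units* that contains the identity $1$. The coefficient of $1$ in $p$ is $\operatorname{Re}\{p\}$. A *reverse-involution* is a linear map $\tau$ with $\tau(\tau(p))=p$ and $\tau(pq)=\tau(q)\tau(p)$.

Following de Castro and Valle, we assume that $\mathbb H$ is *real-part associative*, that is, $\operatorname{Re}\{(pq)r\}=\operatorname{Re}\{p(qr)\}$. The form $\mathcal B(p,q)=\operatorname{Re}\{\tau(p)q\}$ then satisfies

$$\mathcal B(pq,r)=\mathcal B(q,\tau(p)r).\tag{1}$$

We also assume throughout that $\mathcal B$ is an inner product.

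**Definition 1 (Regular $\mathcal B$-projection function).** Let $\mathcal S\subset\mathbb H$ be a finite set of at least two elements, all of the same norm. Let $\mathcal D$ be the set of all $q$ for which $\mathcal B(\cdot,q)$ has a unique maximizer $f(q)$ on $\mathcal S$. Two states are *neighbors* if their distance is the least positive distance in $\mathcal S$. The function $f:\mathcal D\to\mathcal S$ is *regular* if

- the neighbor graph on $\mathcal S$ is connected, and
- there are neighbors $s_0,s_1$ for which $w\mapsto w(s_1-s_0)$ is a bijection of $\mathbb H$.

**Definition 2 (Twisted system).** The system $\mathbb H$ is *twisted* if its units are orthonormal and can be written $\mathbf i_a$, $a\in\mathbb F_2^k$, with $\mathbf i_0=1$ and $\mathbf i_a\mathbf i_b=\pm\mathbf i_{a+b}$.

On a twisted system, the *split-sign* function takes the sign of each coordinate, and is defined when no coordinate vanishes. It is regular, because its neighbor graph is a cube and we may take $s_1-s_0=2$.

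**Example 1.** The Cayley-Dickson algebras are $A_0=\mathbb R$ and $A_{k+1}=A_k\times A_k$, with $\overline{(x,y)}=(\bar x,-y)$ and

$$(x_1,y_1)(x_2,y_2)=(x_1x_2-y_2\bar y_1,\ \bar x_1y_2+x_2y_1).\tag{2}$$

With $\tau(p)=\bar p$, they are real-part associative and $\mathcal B$ is the standard inner product (de Castro and Valle, 2020, Example 3). Induction on (2) shows that they are twisted; see also Albuquerque and Majid (1999).

**Example 2.** Let $Cl_k$ be the Clifford algebra with $k$ anticommuting generators of square $-1$. Clifford conjugation inverts every product of generators, so $Cl_k$ is twisted.

**Example 3.** Let $\mathbb A$ be twisted and let $G=\mathbb F_2^m$. The functions $G\to\mathbb A$ form a twisted system $\mathbb A[G]$. Its product is the convolution $(w*y)(a)=\sum_b w(a+b)y(b)$, and $\tau$ acts pointwise.

## 3. Hypercomplex Hopfield Neural Networks

An HHNN has states $x_1,\dots,x_N\in\mathcal S$ and weights satisfying $w_{ij}=\tau(w_{ji})$ and $w_{ii}=0$. Neuron $i$ has activation potential $v_i=\sum_jw_{ij}x_j$. An update replaces $x_i$ by $f(v_i)$ if $v_i\in\mathcal D$, and leaves it unchanged otherwise. A neuron is *unstable* if its update would change it.

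We work with the negative of the energy,

$$\Phi(\mathbf x)=\frac12\sum_{i,j}\mathcal B(x_i,w_{ij}x_j).$$

By (1), the part of $\Phi$ that depends on $x_i$ is $\mathcal B(x_i,v_i)$. Hence every asynchronous change of state increases $\Phi$.

In the proofs we temporarily allow *biases*. A bias $\beta_i\in\mathbb H$ is added to $v_i$ and contributes $\mathcal B(x_i,\beta_i)$ to $\Phi$. A network is *bipartite* if the graph of its nonzero weights is bipartite.

**Lemma 1.** If $f$ is regular, all biases can be replaced by four additional neurons that never change. A bipartite network remains bipartite.

*Proof.* Add two neurons in state $s_0$ and two in state $s_1$. Solve $w(s_1-s_0)=\beta_i$. Give neuron $i$ the weight $w$ from an added neuron in state $s_1$, and the weight $-w$ from one in state $s_0$. In the bipartite case, the two sides use different members of each pair. Finally, join the members of each pair by a very large positive real weight. They never change, because each $s\in\mathcal S$ is the unique maximizer of $\mathcal B(\cdot,s)$ on $\mathcal S$. ∎

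### 3.1. Settling Time of HHNNs

**Definition 3 (Settling time).** The settling time of a network from an initial state is the *least* number of changes in an asynchronous trajectory that ends at a stationary state. Its maximum over all HHNNs with $N$ neurons and no biases, and over all initial states, is denoted by $T_f(N)$.

A lower bound on $T_f(N)$ thus applies to every update order. Since isolated neurons never change, $T_f$ is nondecreasing. The energy argument gives $T_f(N)\le|\mathcal S|^N-1$.

**Theorem 1.** Let $f:\mathcal D\to\mathcal S$ be a regular $\mathcal B$-projection function. There is a constant $C$ such that, for all large $N$,

$$T_f(N)\ \ge\ |\mathcal S|^{\,N-C\sqrt{N\log N}}.$$

In particular, $T_f(N)^{1/N}\to|\mathcal S|$. Moreover, the network and its initial state can be chosen so that exactly one neuron is unstable before each of these changes. The bound therefore also holds for synchronous updates.

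**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $f$ be the split-sign function on $A_k$ or on $Cl_k$. Then, for all $N\ge2$ and $k\ge0$,

$$2^{\,cN2^k}-1\ \le\ T_f(N)\ \le\ 2^{\,N2^k}-1.$$

The theorems are proved in Appendices A and B, respectively.

## 4. Examples

### 4.1. Bipolar Hopfield Neural Networks

The sign function on $\mathbb R$ is regular, so the worst-case settling time is $2^{N-O(\sqrt{N\log N})}$. This raises the bases $3^{1/8}\approx1.15$ and $2^{1/3}\approx1.26$ of Section 1.1 to the optimal value $2$. Equivalently, local search for Max-Cut with real edge weights can be forced to make this many vertex moves under every pivot rule.

### 4.2. Complex and Tessarine Multistate Networks

Consider the model of Jankowski et al. (1996), with the tie rule of de Castro and Valle. Its states are the $K$th roots of unity. The neighbor graph is connected and nonzero differences are invertible, so the worst-case settling time is $K^{N-o(N)}$.

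In the tessarine model (de Castro and Valle, 2020, Section 4.3), the states are $u+v\mathbf j$, where $u$ and $v$ are $K$th roots of unity. Neighbors differ by one step in $u$ or in $v$, and a step in $u$ is an invertible complex number. The worst-case settling time is $K^{2N-o(N)}$.

### 4.3. HHNNs on Cayley-Dickson and Clifford Algebras

For octonions with the split-sign function, Theorem 1 gives $256^{N-o(N)}$. This is the same exponential rate as for an arbitrary bipolar network with $8N$ neurons. Theorem 2 shows that the two exponents remain within a constant factor when the dimension grows.

For $N=2$, the network simply alternates

$$x\leftarrow\operatorname{sgn}(wy),\qquad y\leftarrow\operatorname{sgn}(\tau(w)x).$$

Right after a change, the state is determined by the neuron that did not change. So there are at most $2^{2^k+1}$ changes. By Theorem 2, a suitable single number $w$ produces $2^{\Omega(2^k)}$ of them.

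## 5. Concluding Remarks

For regular activation functions, counting states gives the correct exponential rate in the stability theorem of de Castro and Valle. On $A_k$ and $Cl_k$, it gives the correct order of the exponent even for two neurons.

We have not determined the second-order term in Theorem 1 or the best constant in Theorem 2, and the constant our proof gives is very small. Models with indefinite or degenerate $\mathcal B$ are not covered. Our weights are finely tuned, so the results do not conflict with the fast convergence observed for random weights.

## Appendix A – Proof of Theorem 1

We translate programs into networks at a cost of $O(1)$ neurons per line, and then write a short program that counts through a large memory.

Let $K=|\mathcal S|$. Constants may depend on $K$. Let $\langle\cdot,\cdot\rangle$ be the multiple of $\mathcal B$ for which neighbors are at distance $1$.

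### A.1. Cells and Bits

A *cell* is a variable with values in $\mathcal S$, and a *bit* is a variable with values in $\{0,1\}$. A function of cells and bits is *admissible* if it is a sum of affine functions, products of a bit with an affine function, and real multiples of inner products of cells.

A *move* changes one variable, and its *gain* is the resulting change of the function. A *forced ascent* is a sequence of moves, each of which is the only move with positive gain when it is made.

**Lemma 2.** A forced ascent of an admissible function of $n$ variables is reproduced by an HHNN with $n+4$ neurons, with exactly one unstable neuron before each move.

*Proof.* Represent a bit $y$ by a neuron in state $s_0+y(s_1-s_0)$. Up to affine terms, a weight $w$ from this neuron to a neuron $x$ contributes $y\,\mathcal B(x,w(s_1-s_0))$ to $\Phi$. By regularity, this gives every product of $y$ with a linear function of another variable. Real weights give the inner products of distinct cells. Also, $y^2=y$ and $\langle x,x\rangle$ is constant. Biases correct the affine terms.

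Add a large multiple of $s_0+s_1$ to the bias of every bit. Since $s_0,s_1$ are a closest pair on a sphere, they are exactly the maximizers of $\mathcal B(\cdot,s_0+s_1)$ on $\mathcal S$. Thus a move of a bit to any third state has negative gain, and the other gains are unaffected.

A neuron with no move of positive gain is stable. If a neuron has exactly one such move, the new state is the unique maximizer, so the update makes that move. Now apply Lemma 1. ∎

### A.2. Ranked Programs

The *data* of a program are $h$ rows $R_i=(x_{i1},\dots,x_{ib})$ of cells and some Boolean variables. Among the latter is a *template* $r_{u,s}$, where $1\le u\le b$ and $s\in\mathcal S$. Apart from a halting line, every line has one of three types.

- A *test* jumps to one of two lines, according to whether an affine function of the data is positive.
- An *assignment* sets a specified Boolean variable to a specified value and goes to a specified line.
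- An *exchange* has as parameters a row index $i$ and a difference $e$ of neighbors. It interchanges two entries satisfying $x_{iv}=x_{iu}+e$ and goes to a specified line.

The positions $u,v$ of an exchange are determined by the template. The line may be executed only when the template spells the resulting row with position $v$ left blank. That is, $r_{j,s}=1$ exactly when $j\ne v$ and the resulting row has $s$ at position $j$.

A finite run is *ranked* if there are an admissible function $V$ of the data and numbers $\kappa(\ell)$, one for each line, such that:

- **(R1)** the rank $V+\kappa(\text{current line})$ increases strictly at every step;
- **(R2)** whenever an exchange is executed in row $i$, the function $V$, with the current Boolean values substituted, does not depend on $R_i$.

**Lemma 3.** Suppose a program has $m$ lines and Boolean variables in total, and has a ranked run of $T$ steps. Then some admissible function of $hb$ cells and $O(m)$ bits has a forced ascent of length at least $T$.

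*Proof.* Shift the test functions slightly so that they never vanish. Precede each assignment by a test that skips it when it would change nothing. The test takes the old value of $\kappa$, and the assignment takes a slightly larger one. Finally, scale $V$ and $\kappa$ so that every step increases the rank by at least $20$.

**The function.** Give each Boolean variable $y$ a partner bit $y'$, initially $1-y$. The rows and the pairs $\{y,y'\}$ are called *groups*, and a move of one of their members is a *data move*. Let $\delta_g$ be the sum of the members of group $g$, minus its initial value. On pairs we use the usual inner product of $\mathbb R$. Every data move then has length at least $1$.

Form a graph whose vertices are the lines and whose arrows are the transitions used in the run. Subdivide each test arrow by one vertex, and every other arrow by four vertices $q_1,\dots,q_4$. Give each vertex $q$ a *control bit* $z_q$, and let $Z=\{q:z_q=1\}$. Define

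$$\Phi=V+\epsilon U-M\sum_g\|\delta_g\|^2+\sum_qz_qa_q+P(Z),\qquad U=4\sum_{i,u,s}r_{u,s}\langle s,x_{iu}\rangle .$$

The $a_q$ are affine functions of the group members, given below. First choose $\epsilon\in(0,1)$ so that $\epsilon|U|<1$ and $\epsilon|t|<1$ for every test function $t$. Then choose $M$ large.

Using terms $z_q$ and $z_qz_{q'}$, we can prescribe $P$ arbitrarily on single vertices and on adjacent pairs. We also include in $P$ the quadratic term

$$-H\Big[\tfrac12(|Z|-1)(|Z|-2)+\#\{\text{nonadjacent pairs in }Z\}\Big].$$

The bracket vanishes on single vertices and adjacent pairs, and is at least $1$ elsewhere. We choose $H$ last, so large that any move to another kind of set has negative gain. The function $\Phi$ is admissible.

For a line $\ell$, put $a_\ell=0$ and $P(\{\ell\})=\kappa(\ell)$. A configuration of the program is represented by the *rest state* in which $Z=\{\ell\}$ and all $\delta_g=0$. We show that the ascent from each rest state of the run to the next one is forced.

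**Test arrows.** Suppose the arrow $\ell\to\ell'$ is taken when $t>0$; for the other outcome use $-t$. For its middle vertex $q$, put $a_q=\epsilon t$. On $\{\ell,q\}$, $\{q\}$, $\{q,\ell'\}$, let $P$ equal $\kappa(\ell)$, $\kappa(\ell)+1$, $\kappa(\ell)+2$. The four moves along the arrow have gains

$$\epsilon t,\qquad 1,\qquad 1,\qquad \kappa(\ell')-\kappa(\ell)-2-\epsilon t .$$

The first is positive exactly for the correct outcome. The last is positive for all data, because $\kappa(\ell')-\kappa(\ell)\ge20$. In particular, the arrow cannot be entered from its head. All data moves have negative gain because of the penalty $M$.

**Other arrows.** Let $g$ be the group on which the line acts. For an assignment to $y$, let $e=\pm1$ be the change of $y$. The instruction consists of two data moves. The first adds $e$ to $x_{iu}$ or $y$, and the second subtracts $e$ from $x_{iv}$ or $y'$.

Put $\omega=\langle e,\delta_g\rangle$ and $\Delta=\kappa(\ell')-\kappa(\ell)$. Let $a_{q_1}=a_{q_4}=-M\omega/2$, and

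$$\begin{array}{lll}
\text{exchange:}& a_{q_2}=(M+\epsilon)\omega,& a_{q_3}=(M-\epsilon)\omega;\\[2pt]
\text{assignment:}& a_{q_2}=(M+\Delta-10)\omega+Mey',\quad& a_{q_3}=(M-\epsilon)\omega+Mey.
\end{array}$$

The table shows the intended path. In it, $\mu$ is the coefficient of $M\omega$ in $\sum_q z_qa_q$.

| $Z$ | $\ell$ | $\ell,q_1$ | $q_1$ | $q_1,q_2$ | $q_2$ | $q_2,q_3$ | $q_3$ | $q_3,q_4$ | $q_4$ | $q_4,\ell'$ | $\ell'$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\mu$ | $0$ | $-\frac12$ | $-\frac12$ | $\frac12$ | $1$ | $2$ | $1$ | $\frac12$ | $-\frac12$ | $-\frac12$ | $0$ |
| $\omega$ | $0$ | $0$ | $0$ | $0$ | $0\to1$ | $1$ | $1\to0$ | $0$ | $0$ | $0$ | $0$ |

The values of the $a_q$ along this path are the same at every execution of the line. We can therefore choose $P$ on the nine intermediate sets so that each of the first nine control moves gains $1$.

*Data moves.* Groups other than $g$ are held by the penalty. Along the path $\delta_g=\omega e$, so a displacement $e'$ in $g$ changes $\mu\omega-\|\delta_g\|^2$ by

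$$(\mu-2\omega)\langle e,e'\rangle-\|e'\|^2 .$$

Since $\|e'\|\ge1=\|e\|$, this is negative except in one situation: $Z$ is $\{q_2\}$ or $\{q_3\}$, and $e'=e$ with $\omega=0$, or $e'=-e$ with $\omega=1$. In that situation it is zero. Wherever the terms $Mey'$ and $Mey$ are present, they only penalize a change of $y'$ or $y$. For large $M$, it therefore suffices to examine the exceptional moves.

Consider an exchange. By (R2), these moves do not change $V$. A cell that leaves its template value for a neighbor changes $U$ by $-2$, and the reverse move changes $U$ by $2$. The gains are as follows.

| $Z$ | $\omega$ | displacement | cell $u$ | cell $v$ | other cells |
|---|---|---|---|---|---|
| $q_2$ | $0$ | $e$ | $3\epsilon$ | impossible | $-\epsilon$ |
| $q_2$ | $1$ | $-e$ | $-3\epsilon$ | $-\epsilon$ | $-3\epsilon$ |
| $q_3$ | $1$ | $-e$ | $-\epsilon$ | $\epsilon$ | $-\epsilon$ |
| $q_3$ | $0$ | $e$ | impossible | $-\epsilon$ | $-3\epsilon$ |

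The two impossible moves would require three collinear points on a sphere. Only the intended moves have positive gain.

Consider an assignment, and let $\Delta V$ and $\Delta U$ be the changes it causes. At $\{q_2\}$, the term $Mey'$ holds $y'$, and moving $y$ gains $\Delta V+\epsilon\Delta U+\Delta-10>0$. At $\{q_3\}$, the term $Mey$ holds $y$, and moving $y'$ gains $\epsilon$. Undoing either move has negative gain.

*Control moves.* The total gain along the arrow is $\Delta V+\epsilon\Delta U+\Delta$. Subtracting the gains found so far, the tenth control move gains $\Delta-9-2\epsilon$ for an exchange and $1-\epsilon$ for an assignment. Both are positive. Since $a_{q_4}=0$ in every rest state, the arrow can never be entered from its head.

Reversing a control move just made has negative gain. Four other control moves remain:

- turning on $q_3$ before the first data move;
- turning on $q_1$ after the first data move;
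- turning on $q_4$ before the second data move;
- turning on $q_2$ after the second data move.

By the formulas for the $a_q$, each has gain at most $-M/2$ plus a quantity independent of $M$. Hence the intended path is forced. ∎

### A.3. Routines

A *routine* is loop-free code with one entry and one exit, none of whose executed steps changes $V$. Routines may call other routines, without recursion.

**Lemma 4.** Suppose (R1) holds when calls are counted as single steps, and (R2) holds at all exchanges. Then the calls can be eliminated so that the run is ranked. The cost is one copy of each routine, plus $O(1)$ lines and variables for each calling line.

*Proof.* Treat the outermost routines first. For each line $\ell$ that calls the routine, introduce a Boolean variable $y_\ell$, initially $0$, and add $\kappa(\ell)y_\ell$ to $V$. Line $\ell$ now sets $y_\ell=1$ and enters the single copy. At the exit, a chain of tests finds the variable $y_\ell$ that equals $1$. That variable is reset, and control passes to the successor of $\ell$.

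Let $\eta>0$ be the least rank increment of the old run. Give the new lines values of $\kappa$ in $(0,\eta)$ that increase along the loop-free code. Then (R1) and (R2) hold. Inner routines do not touch $y_\ell$, so the argument can be repeated for them. ∎

### A.4. A Dense Counter

Let $b$ be a multiple of $K$. Let $\mathcal W\subset\mathcal S^b$ consist of the words in which every state occurs $b/K$ times. This is the largest of at most $(b+1)^K$ composition classes, so

$$|\mathcal W|\ge K^b(b+1)^{-K}.$$

Order $\mathcal S$ by a linear functional that is injective on it. A sum of this functional over the positions, with rapidly decreasing positive weights, gives a linear function $\operatorname{val}$ that orders $\mathcal S^b$ lexicographically. Scale it so that distinct values differ by at least $1$. Let $A$ be the difference between its largest and smallest values, and put $B=A+8$.

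The program uses Boolean variables $p_i,\sigma_i$ for $i\le h$, initially $0$, and three word buffers $c,c',c''$. A buffer has one Boolean variable for each position and state, so $\operatorname{val}(c)$ is affine in these variables. Every row starts at the first word of $\mathcal W$, and the run starts in block $1$. Block $i$ of the main program is:

1. Set $p_i=1$.
2. Call READ, which copies $R_i$ to $c$.
3. Set $\sigma_i=1$.
4. Call WRITE, which replaces $R_i$ by its cyclic successor in $\mathcal W$ and leaves $c$ unchanged.
5. Set $p_i=0$.
6. Test whether $c$ is the last word of $\mathcal W$.
7. If it is not, set $\sigma_i=0$ and go to block $1$. If it is, set $\sigma_i=0$ and go to block $i+1$. (There is one line for each outcome.)

Block $h+1$ is the halting line. The run passes through all $|\mathcal W|^h$ contents of the rows.

**The rank.** Put

$$V=\sum_{i=1}^hB^i\big[(1-\sigma_i)\operatorname{val}(R_i)+\sigma_i\operatorname{val}(c)\big].$$

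During READ, $V$ does not depend on $c$. At line 3 we have $c=R_i$. During WRITE, $V$ does not depend on $R_i$, which gives (R2). Thus $V$ changes only at line 7. It increases by at least $B^i$ in the first case, and decreases by at most $AB^i$ in the second.

Give line $j$ of block $i$ the value $\kappa_i+j$, where $\kappa_1=0$ and $\kappa_{i+1}=\kappa_i+AB^i+7$. Induction gives $\kappa_i+7\le B^i$. Hence every step increases the rank by at least $1$.

**The routines.** Only two kinds of routine access the rows. Both first find the index $i$ with $p_i=1$ by a chain of tests, and both have $O(h)$ lines.

- COMPARE records in a Boolean variable whether $\operatorname{val}(R_i)\ge\operatorname{val}(c)$.
- SWAP$_e$ executes the exchange $(i,e)$. There are at most $K^2$ choices of $e$.

The other routines consist of boundedly many *scans*. A scan is an unrolled pass over the positions, with $O(1)$ lines per position.

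READ sets $c$ to the least word of $\mathcal S^b$. For $u=1,\dots,b$, it then tries the values of $c_u$ in decreasing order until COMPARE answers yes. At the end, $c=R_i$.

WRITE copies $c$ to $c'$ and computes the successor $c''$ by the classical rule. If $c$ is the last word, then $c''$ is the first. Otherwise a backward scan marks the last $u$ with $c_u<c_{u+1}$. A forward scan copies the entries before $u$, puts at $u$ the least available state exceeding $c_u$, and puts the least available state at each later position. Here a state is *available* if it occurs fewer than $b/K$ times earlier in $c''$, which is an affine test. WRITE then calls the following routine $b$ times.

MEND does nothing if $c'=c''$. Otherwise it finds the first position $u$ where they differ, and a later position $v$ with $c'_v=c''_u$. It transposes these two entries in both $c'$ and $R_i$, so the common prefix of $c'$ and $c''$ grows.

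To carry out the transposition, MEND branches on the pair $(c'_u,c'_v)$. For each pair, fix a simple path $c'_u=t_0,t_1,\dots,t_n=c'_v$ in the neighbor graph. Mark $u$, $v$, and one position holding each of $t_1,\dots,t_{n-1}$. On the marked entries, use the identity

$$(t_0\,t_n)=(t_0\,t_1)(t_1\,t_2)\cdots(t_{n-1}\,t_n)\cdots(t_1\,t_2)(t_0\,t_1).$$

Each factor takes one scan, which updates $c'$ and writes the template, followed by one call of the appropriate SWAP$_e$. There are fewer than $2K$ factors.

**Conclusion.** By Lemma 4, the complete program has $O(h+b)$ lines and Boolean variables. Lemmas 2 and 3 give an HHNN with at most $hb+C_1(h+b)$ neurons, for some constant $C_1$. It makes at least

$$|\mathcal W|^h\ge K^{hb}(b+1)^{-Kh}$$

forced changes.

Given $N$, let $b$ be a multiple of $K$ nearest to $\sqrt{N\log N}$. Take the largest $h$ that fits, and pad with isolated neurons. Then $h=O(\sqrt{N/\log N})$. Both $N-hb$ and $h\log(b+1)$ are $O(\sqrt{N\log N})$, which proves Theorem 1. ∎

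## Appendix B – Proof of Theorem 2

We first build a slow bipolar network whose couplings are uniform apart from twelve hubs. We then pack it into hypercomplex neurons, and finally merge boundedly many neurons into two.

In a bipolar network, the neurons are called *spins* and their activation potentials are called *fields*. A *step* flips any nonempty set of unstable spins. A network with a given initial state is *$T$-slow* if every state reached in fewer than $T$ steps has an unstable spin and no vanishing field.

The coordinates of a split-sign HHNN on a twisted system form a bipolar network, whose couplings are symmetric by (1). The coupling between coordinate $a$ of neuron $i$ and coordinate $b$ of neuron $j$ is

$$\varepsilon(a,b)\,(w_{ij})_{a+b},\qquad\text{where }\ \mathbf i_{a+b}\mathbf i_b=\varepsilon(a,b)\,\mathbf i_a .\tag{3}$$

We call the HHNN $T$-slow if this bipolar network is. Its settling time is then at least $T$. Indeed, each change is a step, and nonvanishing fields ensure that all potentials lie in $\mathcal D$.

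### B.1. A Reversible Counter

Let $L\ge2$. Each site $t=0,\dots,L-1$ has three binary slots $(d,r,l)$: a digit, a right-moving particle, and a left-moving particle. A transition first applies at every site the permutation

$$\pi:\ (1,1,0)\mapsto(0,1,0)\mapsto(1,0,1)\mapsto(1,1,0),$$

which fixes the other triples. It then permutes the slots. Digits stay, each $r$ moves one site to the right, and each $l$ moves one site to the left. At site $0$ the outgoing $l$ becomes $r$, and at site $L-1$ the outgoing $r$ becomes $l$.

Start with zero digits and one right-moving particle at site $0$. The particle erases the initial ones, writes a one at the first zero, and returns. The digits thus count in binary, and first become all ones after $n_1\ge2^L-1$ transitions.

A *rail* is a pair $(t,\alpha)$ with $\alpha\in\{0,1\}^3$. The configuration at time $n$ is a set $U_n$ of $L$ rails. Define

$$\nu(t,(d,r,l))=2^{t+1}L(d+r)+tr+(2L-1-t)l,$$

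and extend $\nu$ additively to sets. A transition that writes a one at site $t$ increases $\nu$ by $2(L-t)$. Every other transition of the run increases it by $1$. Thus

$$\nu(U_{n+1})\ge\nu(U_n)+1\qquad(0\le n<n_1).\tag{4}$$

Call an ordered pair $((t,\alpha),(t',\alpha'))$ a *conflict* if some slot of site $t$ is sent to a slot of site $t'$, and the corresponding entries of $\pi(\alpha)$ and $\alpha'$ differ. Both parts of a transition are permutations, so

$$\begin{aligned}U_{n+1}&=\{v:\ (u,v)\text{ is a conflict for no }u\in U_n\},\\ U_n&=\{u:\ (u,v)\text{ is a conflict for no }v\in U_{n+1}\}.\end{aligned}\tag{5}$$

### B.2. A Uniform Network with Twelve Hubs

**Lemma 5.** For every $L\ge2$ there is a $2^L$-slow bipartite bipolar network, with biases, consisting of $12$ *hubs* and $L$ *columns* of $48$ spins. Apart from the hubs, a column is coupled only to itself and to the adjacent columns. These couplings, and the division of a column between the two sides, are the same for all interior columns.

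*Proof.* Take six *layers* $Y_j$, $j\in\mathbb Z_6$, each with one bit per rail. We identify a layer with the set of its rails that are on. Column $t$ consists of the $48$ bits at site $t$. Writing bits as spins only rescales couplings and changes biases.

The hubs are three *switches* $\sigma_0,\sigma_1,\sigma_2$ and nine *relays*, written $*$. Put $\sigma_{j+3}=-\sigma_j$. Arrange the layers and hubs as eighteen *items*:

$$\sigma_0,\,Y_0,\,*,\,*,\,Y_3,\,*,\qquad\sigma_1,\,*,\,Y_1,\,*,\,*,\,Y_4,\qquad\sigma_2,\,Y_2,\,*,\,*,\,Y_5,\,*.$$

The *level* $\lambda_i$ of item $i$ is its value if the item is a hub. It is $1-2|Y_j|/L$ for $Y_0,Y_1,Y_2$, and $2|Y_j|/L-1$ for $Y_3,Y_4,Y_5$. With $H$ large and $M$ much larger, define

$$\begin{aligned}\Phi={}&\sum_{i=1}^{17}\Big(H+\frac{18-i}{20}\Big)\lambda_i\lambda_{i+1}-H\lambda_{18}\lambda_1\\ &-\sigma_0+\sum_{j\in\{0,2,4\}}\sigma_j\big(\nu(Y_{j+2})-\nu(Y_j)\big)\\ &-M\sum_{j\in\mathbb Z_6}\#\{\text{conflicts in }Y_j\times Y_{j+1}\}.\end{aligned}\tag{6}$$

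Even layers occupy even positions, while odd layers and switches occupy odd positions. So the network is bipartite by parity of position. Only the last line of (6) couples two spins that are not hubs, which gives the stated structure.

Start with $Y_j=U_j$ for $j=0,1,2$, with the other layers empty, and with all hubs equal to $-1$. All levels are then $-1$.

We claim that the levels turn to $+1$ one after another in the listed order, then to $-1$ in the same order, and so on. The item whose turn it is will be called the *front*. A *phase* is its passage over six items, beginning at a switch. More precisely, in phase $n$, for $0\le n\le n_1-3$, the value $\sigma_n$ changes from $-1$ to $+1$, the layer $Y_n$ is emptied, and $Y_{n+3}$ is filled. Throughout the phase,

$$Y_n\subseteq U_n,\quad Y_{n+1}=U_{n+1},\quad Y_{n+2}=U_{n+2},\quad Y_{n+3}\subseteq U_{n+3},\quad Y_{n+4}=Y_{n+5}=\emptyset .\tag{7}$$

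By induction, it suffices to consider a state that fits this description. We show that no field vanishes there, and that the unstable spins are exactly those the front still has to flip.

*Conflicts.* Let $n\le j\le n+3$. By (5) and (7), a rail of layer $j$ outside $U_j$ conflicts with a rail that is on in $Y_{n+1}$ or $Y_{n+2}$. The penalty $M$ holds it off. A rail of layer $j$ inside $U_j$ conflicts with no rail that is on. In the other two layers, conflicts only help to keep rails off. We may now disregard the blocked rails and the last line of (6).

*Items other than the front.* Put $\lambda_0=-\lambda_{18}$ and $\lambda_{19}=-\lambda_1$. The leading part of the coefficient of $\lambda_i$ is $H(\lambda_{i-1}+\lambda_{i+1})$. With one exception, it has the sign of $\lambda_i$ and modulus at least $2H/L$, so it holds the item strictly.

The exception is the item just behind a front that has not begun to move. Its spins are not coupled to each other. They therefore have the same fields as when that item was the front, and they are strictly stable. In the initial state this item is the last relay, whose field is $-1/20$.

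*The front.* At a position $i\ge2$, the first line of (6) favors the new level with coefficient $1/20$. At position $1$, it opposes the new level with coefficient $17/20$. This settles the case of a relay.

If the front is a layer, then $\sigma_n$ has already flipped, so $\sigma_{n-2}=\sigma_n=1$. The coefficient of $\nu(Y_j)$ in (6) is zero for odd $j$, and is $\sigma_{j-2}-\sigma_j$ for even $j$. Hence it vanishes for $j=n$ and $j=n+3$. The rails follow the first line of (6), as claimed.

If the front is a switch, then $Y_n=U_n$ and $Y_{n+3}=\emptyset$. The terms containing $\nu$ give $\sigma_n$ the coefficient $\nu(U_{n+2})-\nu(U_n)\ge2$ for even $n$, by (4), and the coefficient $0$ for odd $n$. So the total coefficient of $\sigma_n$ is at least

- $1/20$, if $3\nmid n$;
- $2-1-17/20$, if $n\equiv0\pmod 6$;
- $1-17/20$, if $n\equiv3\pmod6$.

It is positive in every case, which proves the claim.

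A step changes only the front. Completing these phases therefore takes at least $6(n_1-2)\ge6(2^L-3)\ge2^L$ steps. ∎

### B.3. Packing the Columns

We use the snake-in-the-box theorem (Evdokimov, 1969; Abbott and Katchalski, 1988): *there is an absolute constant $c_0>0$ such that, for every $k\ge0$, the $k$-dimensional cube graph has an induced path with $\ell_k\ge c_02^k$ vertices.*

**Lemma 6.** For every $L\ge2$, every twisted system of dimension $2^k$ carries a bipartite $2^L$-slow HHNN with at most $240\lceil L/\ell_k\rceil+16$ neurons and no biases.

*Proof.* Let $g_1,\dots,g_{\ell_k}\in\mathbb F_2^k$ be the induced path. Cut the columns of Lemma 5 into $\lceil L/\ell_k\rceil$ batches of at most $\ell_k$ consecutive columns. Divide each batch into at most five classes: its first column, its last column, and the remaining columns according to their index modulo $3$.

Give each class $48$ neurons, one for each spin of a column. The $n$th column of a batch occupies coordinate $g_n$ of the neurons of its class. Each hub occupies one coordinate of a neuron of its own. Occupied coordinates are called *active*. We choose the weights using (3).

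- If one of two neurons has a single active coordinate, then all pairs of their active coordinates have different sums. Their weight can therefore produce any desired couplings.
- Within a residue class, use real weights. These couple only equal coordinates, and so reproduce the couplings inside each column.
- Let neurons $i$ and $j$ lie in residue classes $\varrho$ and $\varrho+1$ of one batch. Take for $w_{ij}$ the desired coupling times $\sum_a\mathbf i_a$, where $a$ runs over the standard basis of $\mathbb F_2^k$. Since the path is induced, the only active coordinates joined by this weight belong to columns $t$ and $t+1$ with $t\equiv\varrho$.

In the third case, all couplings between columns $t$ and $t+1$ acquire a common sign $\varepsilon_t$. Store column $t$ multiplied by a sign $\zeta_t$, chosen so that $\zeta_t\zeta_{t+1}=\varepsilon_t$. This removes the unwanted signs and does not affect the second case. The weights of the first case are chosen afterwards. All other weights are zero, including those between neurons on the same side.

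Hold every inactive coordinate at $+1$ by a large bias. These coordinates exert constant fields on the active ones, and we cancel those fields by adjusting the biases. The active coordinates now reproduce the network of Lemma 5. Finally, apply Lemma 1. ∎

### B.4. Merging into Two Neurons

**Lemma 7.** For every $r$ there is an $m$ with the following property. If a twisted system $\mathbb A$ carries a bipartite $T$-slow HHNN with at most $r$ neurons and no biases, then $\mathbb A[\mathbb F_2^m]$ carries a $T$-slow HHNN with two neurons and no biases.

*Proof.* Let $q$ be a large power of $2$, and let $G=\mathbb F_q^2\cong\mathbb F_2^m$. Constants in $O(\cdot)$ depend only on $r$. Fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$ and an element $\theta\in\mathbb F_q\setminus\{0,1\}$. Put

$$\xi(a_1,a_2)=\chi(a_1a_2),\qquad\eta(a_1,a_2)=\chi(\theta a_1a_2).$$

Write $\delta_a$ for the indicator function of $a$. Summing over one coordinate at a time gives

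$$\xi*\xi=\eta*\eta=q^2\delta_0,\qquad|\xi*\eta|\equiv q.\tag{8}$$

Let $x_i$ and $y_j$ be the neurons on the two sides, so that $x_i$ has potential $\sum_jw_{ij}y_j$. Choose distinct points $p_i\in\mathbb F_q\times\{0\}$ and distinct points $p'_j\in\{0\}\times\mathbb F_q$. Call these sets $P$ and $P'$. All sums $p_i+p'_j$ are distinct.

Let $\xi^\circ$ be $\xi$ set to zero on $P$, and let $\eta^\circ$ be $\eta$ set to zero on $P'$. Call $u:G\to\mathbb R$ *neutral* if $u*\eta^\circ$ vanishes on $P$ and $u*\xi^\circ$ vanishes on $P'$.

Let $\phi_i$ and $\psi_j$ be the functions $q^{-2}\eta(p_i+\cdot)$ and $q^{-2}\xi(p'_j+\cdot)$, set to zero on $P+P'$. By (8), uniformly on $G$,

$$\begin{aligned}\phi_i*\eta^\circ&=\delta_{p_i}+O(1/q),&\qquad\phi_i*\xi^\circ&=O(1/q),\\ \psi_j*\xi^\circ&=\delta_{p'_j}+O(1/q),&\psi_j*\eta^\circ&=O(1/q).\end{aligned}\tag{9}$$

For large $q$, any function can thus be made neutral by subtracting a combination of the $\phi_i$ and $\psi_j$, because the linear system has matrix $I+O(1/q)$. The values of the function on $P+P'$ do not change. Let $u_{ij}$ be obtained in this way from $\delta_{p_i+p'_j}$.

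Let $u_0$ be obtained in the same way from $q^{-2}\,\xi*\eta$, first set to zero on $P+P'$. Before the correction, its convolutions with $\eta^\circ$ and $\xi^\circ$ are $\xi+O(1/q)$ and $\eta+O(1/q)$, by (8). So the correcting coefficients are $O(1)$. By (9),

$$\|u_0\|_\infty=O(1/q),\qquad u_0*\eta^\circ=\xi+O(1/q)\ \text{ off }P,\qquad u_0*\xi^\circ=\eta+O(1/q)\ \text{ off }P'.\tag{10}$$

Let $\mathbf 1\in\mathbb A$ be the sum of all units. Define the states $x,y\in\mathbb A[G]$ of the two neurons by $x(p_i)=x_i$ and $y(p'_j)=y_j$, and elsewhere by $x(a)=\xi(a)\mathbf 1$ and $y(a)=\eta(a)\mathbf 1$. Join the two neurons by the weight

$$w=Mu_0+\sum_{i,j}u_{ij}w_{ij}.$$

We have $w(p_i+p'_j)=w_{ij}$. Neutrality therefore gives

$$(w*y)(p_i)=\sum_jw_{ij}y_j,\qquad(\tau(w)*x)(p'_j)=\sum_i\tau(w_{ij})x_i .$$

These are the potentials of the original network.

For $a\notin P$, (10) shows that each coordinate of $(w*y)(a)$ equals $M(\xi(a)+O(1/q))$ plus a quantity independent of $M$. The analogous statement holds for the second neuron. Fix $q$ large in terms of $r$, and then take $M$ large. All these remaining coordinates are strictly stable, whatever the $x_i$ and $y_j$ are. ∎

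### B.5. Passing to $A_k$ and $Cl_k$

Say that a twisted system $\mathbb H$ *contains* a twisted system $\mathbb A$ if there are linear maps $\alpha,\beta,\gamma:\mathbb A\to\mathbb H$, each sending distinct units to distinct units up to sign, with $\alpha(w)\beta(y)=\gamma(wy)$.

**Lemma 8.** If $\mathbb H$ contains $\mathbb A$, and $\mathbb A$ carries a $T$-slow HHNN with two neurons and no biases, then so does $\mathbb H$.

*Proof.* Use the weight $\alpha(w)$. Store the two states in the coordinates of $\gamma(\mathbb A)$ and $\beta(\mathbb A)$, respectively, and initialize the other coordinates arbitrarily. Left multiplication by the $\alpha$-image of a unit permutes the units of $\mathbb H$ up to sign, and maps $\beta(\mathbb A)$ onto $\gamma(\mathbb A)$. Hence the stored coordinates have the original couplings, and are coupled to no others.

Every field is a signed sum of all coordinates of the weight. A generic small perturbation of the weight makes all such sums nonzero, and preserves the signs of those that were already nonzero. The perturbed network is $T$-slow. ∎

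**Lemma 9.** For $k\ge4m$, the algebra $Cl_k$ contains $Cl_{k-4m}[\mathbb F_2^m]$. For $k\ge3$, the algebra $A_k$ contains $\mathbb R[\mathbb F_2^{k-3}]$.

*Proof.* In $Cl_k$, take the products of $m$ disjoint quadruples of generators. Each has square $1$, and they commute with each other and with the remaining generators. Together with those generators, they generate the required subalgebra.

For $A_k$, we first construct three families $a_g,b_g,c_g$ of signed imaginary units, indexed by $g\in\mathbb F_2^{k-2}$. Within each family the units are distinct, and

$$a_gb_h=(-1)^{g\cdot h}c_{g+h}.\tag{11}$$

In $A_2$, take two different imaginary units $a,b$ and put $c=ab$. Whenever $a$, $b$, and $ab$ are imaginary, we have $ba=\overline{ab}=-ab$. Hence (2) gives

$$(a,0)(b,0)=(ab,0),\qquad(a,0)(0,b)=(0,a)(b,0)=(0,-ab),\qquad(0,a)(0,b)=(-ab,0).$$

To pass from $A_k$ to $A_{k+1}$, append a binary digit to the index. Put $a_{g0}=(a_g,0)$ and $a_{g1}=(0,a_g)$, and likewise for $b$. Put $c_{g0}=(c_g,0)$ and $c_{g1}=(0,-c_g)$. Then (11) is preserved.

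Now restrict to the vectors $g$ of even Hamming weight $|g|$, which form a subgroup of dimension $k-3$. The signs $s(g)=(-1)^{|g|/2}$ satisfy $s(g+h)=s(g)s(h)(-1)^{g\cdot h}$. Multiplying $a_g,b_g,c_g$ by $s(g)$ turns (11) into $a_gb_h=c_{g+h}$. ∎

### B.6. Completion of the Proof

The upper bound is the energy bound of Section 3.1. For the lower bound we distinguish three cases.

If $N\ge512$, apply Lemma 6 with $L=\lfloor(N-16)/240\rfloor\,\ell_k$. Then $L\ge2$ and $L\ge c_0N2^k/480$, and $T_f(N)\ge2^L$.

Next let $2\le N<512$, and let $k$ be large. Take $m$ from Lemma 7 for $r=256$. For $Cl_k$, put $k'=k-4m$ and $\mathbb A=Cl_{k'}$. For $A_k$, put $k'=k-3-m$ and $\mathbb A=\mathbb R[\mathbb F_2^{k'}]$. Lemma 6 with $L=\ell_{k'}$ gives a bipartite $2^L$-slow HHNN on $\mathbb A$ with at most $256$ neurons. Lemmas 7–9 turn it into a two-neuron HHNN on the given algebra. Therefore

$$T_f(N)\ge T_f(2)\ge2^{\,c_02^{k'}} .$$

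Since $N$ and $k-k'$ are bounded, this has the required form.

Finitely many pairs $(N,k)$ remain. For them $T_f(N)\ge1$, as two neurons in different states joined by the weight $1$ show. Decreasing $c$ covers these cases and proves Theorem 2. ∎
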